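# THE ASYMPTOTES OF LINEAR LEARNING MODELS WITH DOUBLE CONTINGENT REINFORCEMENT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We determine which functions of the learning rate can be the asymptote of an Estes model with double contingent reinforcement, and at which sets of learning rates such a model can be ergodic.

The model describes one subject who makes one of $r$ responses on each trial. Then either nothing is reinforced, or one response is reinforced and the vector of response probabilities moves a fraction $\theta$ of the way toward it. The schedule is *double contingent* if the reinforcement probabilities depend only on the last two responses. Throughout, $0<\theta<1$ and all initial response probabilities are positive. We call the model *ergodic* if the distribution of the probability vector has a limit which is the same for all such initial probabilities.

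Lamperti and Suppes [12] proved ergodicity when some reinforcement has positive probability after every pair of responses. They suggested that their method covers almost all cases in which ergodicity is to be expected, and they singled out the double contingent case as one where no way of computing the asymptote was known. We show that without their positivity hypothesis the situation is as follows.

1. The asymptote of a model which is ergodic for all $\theta$ can be any $[0,1]$-valued function of $\theta$ of Baire class one, and nothing else.
2. The set of $\theta$ at which the model is ergodic can be any coanalytic set, and nothing else. Thus no Borel condition on the parameters, such as the convergence of a series of continuous functions of them, is necessary and sufficient for ergodicity.
3. For rational parameters, ergodicity is $\Pi^1_1$-complete. Even when the model is known to be ergodic, no algorithm approximates its asymptote to within $1/3$.

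All the examples belong to a single one-parameter family of schedules with a fixed number of responses. Section 2 gives three estimates for a class of schedules, and Section 3 defines the family. Section 4 describes its paths, and Section 5 contains the theorems.

Linear models go back to Bush and Mosteller [4] and Estes [5]. Their convergence theory was developed by Karlin [10], Norman [14], and Barnsley, Demko, Elton and Geronimo [3]. The general theorems rest on contraction hypotheses, which fail when unreinforced trials can become arbitrarily likely. The closest negative results known to us concern other systems. Andrade, Frongillo and Piliouras [2] proved that reachability is undecidable for deterministic replicator dynamics. Gamarnik [8] proved undecidability results for stationary laws of constrained random walks, and Hellouin de Menibus and Sablik [9] characterized limit measures of cellular automata in terms of computability. For non-Borel classification problems see [6].

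Our proof makes the subject run a counter machine [13]. Storing numbers as differences of clock readings is an idea from timed automata [1], and comparing numbers by a race of rare events is due to Freivalds [7]. The difficulties here are that the schedule remembers only two responses, that the process must recover from every error, and that the result must be visible at each large fixed trial number.

The number of responses is large, and we have not tried to reduce it. We do not settle the two-response case, or the existence of closed formulas under the hypothesis of [12].

## 2. Chains of Competing Pairs.

Let $p_n$ be the conditional law of the response $A_n\in\{1,\dots,r\}$ given the past, and let $E_n\in\{0,\dots,r\}$ be the reinforcement. With $\delta_k$ the $k$-th unit vector, the Estes model is

$$p_{n+1}=(1-\theta)p_n+\theta\delta_k\quad\text{if }E_n=k\ge1,\qquad p_{n+1}=p_n\quad\text{if }E_n=0.\tag{2.1}$$

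A double contingent schedule gives $E_n=k$ the conditional probability $\pi_{k,jj'}$ when $A_n=j$ and $A_{n-1}=j'$. We put $E_1=0$ and $\beta=1/(1-\theta)$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on $\theta$, $p_1$ and the schedule.

We use schedules of the following kind. The responses are divided into *left* and *right* ones. Certain pairs consisting of a left and a right response are *links*. The two ends of a link are *partners*, and every response has a partner. Each link has an *intensity*, equal to 1 unless otherwise stated, and a *target* response, which may be drawn at random. If $A_{n-1}$ and $A_n$ are the left and right ends of a link, then with probability equal to its intensity the link *fires*, and $E_n$ is its target. Otherwise $E_n=0$. We write $\{i,j\}\to k$ for a link with target $k$.

Call the $t$-th firing *step* $t$. If $p$ is the probability vector after it, define the *weight* and the *date* of response $i$ by

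$$W_i=\beta^tp(i),\qquad \tau_i=\log_\beta W_i .$$

A weight changes only when its response is reinforced. If that happens at step $t$, the weight increases by $\theta\beta^t$, and then $t-C\le\tau_i\le t$. The *rate* of a link $\{i,j\}$ is its intensity times $W_iW_j$. Since the response last reinforced has a partner, the total rate $R_t$ satisfies

$$R_t\ge c\beta^t.\tag{2.2}$$

**Lemma 2.1.** *The link fired at step $t+1$ is chosen with probability proportional to its rate. Let $N_t$ be the number of trials from step $t$ to step $t+1$. Almost surely, for all large $t$, the link fired has rate at least $t^{-2}R_t$, and*

$$t^{-2}\beta^{2t}/R_t\le N_t\le t^2\beta^{2t}/R_t.\tag{2.3}$$

*Proof.* A firing ends with a right response, so the next one needs two new responses. Until it occurs, the responses are independent with law $p$. No firing occurs at a left response. Hence the probability that $N_t=N$ and a given link fires is $P(N_t>N-2)$ times $\beta^{-2t}$ times the rate of that link. This proves the first assertion. With $\sigma=\beta^{-2t}R_t$ we have $P(N_t\le x)\le x\sigma$ and $EN_t\le2/\sigma$. The rest follows from the Borel–Cantelli lemma. Q.E.D.

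We shall often *allow* certain links and *forbid* the others. The *restricted chain* chooses among the allowed links in proportion to their rates. The *odds* of a set of forbidden links is its total rate divided by the total allowed rate. The two chains can be coupled to agree until a forbidden link fires. Given the restricted path, with total odds $\omega_k$ at the successive steps, the probability of agreement is

$$\prod(1+\omega_k)^{-1}\ge\exp\Big(-\sum\omega_k\Big).\tag{2.4}$$

We say that $i$ is reinforced at step $t$ *with floor* $\varphi$ if every link $\{j,l\}$ not containing $i$ then has $\tau_j+\tau_l\le t+\varphi$.

**Lemma 2.2** (a pause). *Let $i$ be reinforced at step $t$ with floor $\varphi$, and let $\{i,j\}\to s$ be a link with $s\ne i,j$. Suppose that $\varphi$ and the dates of the other partners of $i$ are at most $\tau_j-G$, where $G\ge0$. Let $\beta^\lambda$ be the total weight of the partners of $s$, and suppose $P=\tau_j-\lambda\ge1$. Allow $\{i,j\}$ and the links of $s$, until one of the latter fires, at step $t'$.*

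*In the restricted chain that link is $\{s,l\}$ with probability proportional to $W_l$. For $\Delta\ge1$, except with probability $C(P\beta^{-G}+\beta^{-\Delta})$, no forbidden link fires, $|t'-t-P|\le\Delta$, and the reinforcement at $t'$ has floor $\lambda+\Delta$.*

*Proof.* After $k\ge1$ firings of $\{i,j\}$, the ratio of the total rate of the links of $s$ to the rate of $\{i,j\}$ is $\asymp\beta^{k-P}$. For $k=0$ it is at most $C\beta^{-P}$. This gives the estimate for $t'$, and $E(t'-t)\le CP$. The forbidden links have constant rates and odds at most $C\beta^{-G}$, so (2.4) applies. At $t'$, a link not containing the response just reinforced has date sum at most $\max(t'+\lambda,\ t+\tau_j)\le t'+\lambda+\Delta$. Q.E.D.

**Lemma 2.3** (a display). *Let $i$ be reinforced at step $t$ with floor $\varphi$. Let $\{i,j\}\to i$ and $\{i,j'\}\to e$ be links, with $e\neq i$ and $\tau_{j'}\le\tau_j$. Suppose that $\varphi$ and the dates of the other partners of $i$ are at most $\tau_{j'}-G$, where $G\ge0$. Allow these two links until the second fires.*

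*In the restricted chain the number of steps is geometric with mean $1+W_j/W_{j'}$, and $e$ is reinforced with floor $\tau_j$. A forbidden link fires first with probability at most $C\beta^{-G}$.*

*Proof.* At each step, the forbidden links containing $i$ have odds at most $C\beta^{-G}$ times the probability of stopping. The expected sum of the stopping probabilities is 1. The remaining links have odds at most $C\beta^{-G-k}$ after $k$ steps. The other assertions are immediate. Q.E.D.

The third estimate erases an arbitrary past. Suppose there are left responses $u,m,s,\bar z$ and right responses $v,z$, where $z$ and $\bar z$ are never reinforced, and links

$$\{u,l\}\to v\ \text{ for every right }l,\qquad\{\bar z,v\}\to m,\qquad\{m,v\}\to s.\tag{2.5}$$

The last link has intensity $1/2$. Suppose that $v$ has no other partners, and that $z$ is the only partner of $s$. A *regular start* is a step $T$ at which $m$ is reinforced, $\tau_v\ge T-5\log_\beta T$, and all dates except those of $m,v,s$ are at most $2\log_\beta T$.

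**Lemma 2.4.** *Let $u$ be reinforced at a sufficiently large step $t$. Consider the event that only $v$ and $s$ are then reinforced until a regular start $T$, with $\beta^{t/2}\le T-t\le\beta^{5t/4}$.*

(a) *Its conditional probability is at least $c$, whatever the past.*

(b) *Its conditional probability is at least $1-C\beta^{-t/4}$ if $u$ has floor $t/8$, $\tau_m\le t/2$, and some right response has date at least $3t/8$.*

*Proof.* Since $u$ carries at least the fraction $\theta$ of the left weight, one of its links fires at step $t+1$ with probability at least $\theta$. In case (b) the probability is at least $1-C\beta^{-t/4}$. Assume this happens, and thereafter allow the links of $u$ and the link $\{m,v\}$.

Each restricted step reinforces $v$ or $s$, the latter with conditional probability at most

$$\eta=\frac{W_m}{W_m+2W_u}\le\frac1{\beta(1+\theta)}.$$

Here we used $W_m\le\beta^{t-1}$ and $W_u\ge\theta\beta^t$. Let $\chi_k$ indicate that step $t+k$ reinforces $s$, and let $Y_k$ be the length of the run of such steps ending at $t+k$. Then $P(Y_k\ge d)\le\eta^d$, so

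$$E\beta^{Y_k}\le C,\qquad E(\beta^{Y_k}\chi_l)\le\eta+\sum_{d\ge1}(\eta\beta)^d\le C\eta.$$

After step $t+k$ we have

$$W_v\ge\theta\beta^{t+k-Y_k},\qquad W_s\le\beta^t+\sum_{l\le k}\beta^{t+l}\chi_l,$$

and the allowed rate is $\asymp\beta^tW_v$. The forbidden links are therefore estimated as follows.

- The link $\{\bar z,v\}$ has odds $\asymp\beta^{-t}$.
- The link $\{s,z\}$ has expected odds at most $C\beta^{-t}(\beta^{-k}+\eta)$.
- The rest have a constant total rate $B\le\beta^{2t}$, and expected odds at most $CB\beta^{-2t-k}$.

Moreover, except with probability $C\beta^{-3t/4}$, we have $Y_k\le2t$ for all $k\le\beta^{5t/4}$. In that case a firing of $\{\bar z,v\}$ in the stated range is a regular start.

By Markov's inequality, with probability at least $1/2$ this bound on $Y_k$ holds and all the odds for $k\le\beta^t$ sum to at most $C$. Given such a path, (2.4) shows that for each $k\in[\beta^{t/2},\beta^t]$ the probability is at least $c\beta^{-t}$ that the first forbidden firing is $\{\bar z,v\}$ at step $t+k+1$. This proves (a).

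In case (b), $\eta\le C\beta^{-t/2}$ and $B\le C\beta^{9t/8}$. The last two kinds of links thus contribute at most $C\beta^{-t/4}$ up to $k=\beta^{5t/4}$. The first link fires too early or too late with probability at most $C\beta^{-t/2}$. Q.E.D.

## 3. Definition of the Reinforcement Schedule.

Let $\log^*n$ be the number of applications of $\log_2$ needed to bring $n$ to at most 1. Let $\iota(n)$ be the corresponding number of applications of $\log^*$. Then $\iota$ is nondecreasing, takes every large integer value, and satisfies $\iota(\log^*n)=\iota(n)-1$ for $n>1$.

**The machine.** We use four coins, with probabilities of heads $\theta,\rho,\xi$ and $1/2$. A *test* $D$ is a Boolean function of finitely many tosses of the coins $\theta,\rho,1/2$. Write $D(\theta,\rho)$ for the probability that it equals 1. By Bernstein's approximation theorem, every continuous $h:[0,1]^2\to[0,1]$ is a uniform limit of such probabilities.

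Fix a universal Turing machine $U$ which reads an infinite string of digits $\xi_l\in\{1,2\}$, at most one per move. It treats an initial segment as a program and the rest as data, and it prints tables of tests. Every sequence of tests $D_1,D_2,\dots$ is printed for some string. From a program for a computable sequence one can find an eventually constant string which prints it.

Fix a string which prints infinitely many tests, and put $\xi=\sum\xi_l4^{-l}$. Let $j(i)$ be the number of tests completed in $i$ moves; its increments are 0 or 1. For large $l$ set

$$f_l=D_{j(\lfloor l/3\rfloor)}(\theta,\rho).\tag{3.1}$$

The machine $M$ keeps one bit, its *verdict*, and works in stages. At stage $k$ it first counts to the tower of $k$ twos. Then, with probability $2^{-\lceil\log_2k\rceil}$, it revises the verdict as follows.

1. It puts $i=\lfloor\iota(k)/3\rfloor$ and estimates the first $i$ digits of $\xi$ from $100^i$ tosses.
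2. It runs $U$ for $i$ moves on these digits.
3. It performs the last test completed and takes the result as its verdict. If there is no such test, or the digits are not all 1 or 2, it takes 0.

Let $V_k$ be the verdict after stage $k$. An estimate of $\xi$ within $4^{-i}/3$ determines its first $i$ digits. By Chebyshev's inequality, a revision at stage $k$ therefore gives 1 with probability $f_{\iota(k)}+o(1)$. With probability tending to one there is a revision between stages $\sqrt k$ and $k$, and none within any fixed distance of $k$. Hence, as $k\to\infty$:

(3.2) $P(V_k=1)$ is within $o(1)$ of a weighted average of the numbers $f_{\iota(k')}$, $\sqrt k\le k'\le k$.

(3.3) For each fixed $C$, the probability that $V_{k'}=V_k$ whenever $|k'-k|\le C$ tends to 1.

We realize $M$ as a machine with finitely many counters. Its moves increase, decrease or test a counter, or toss a coin. The usual simulation [13] of $N$ Turing moves takes between $N$ and $2^{O(N)}$ such moves. Thus, whatever the tosses,

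(3.4) after $N$ moves, $M$ has completed $\log^*N+O(1)$ stages.

**The responses.** The schedule is built from a finite controller, described below. Each controller state $q$ supplies responses $q^1,\dots,q^9$, except that the first state $q_0$ supplies only $q_0^1,q_0^2,q_0^3$. Let $L_i$ be the set of all the $q^i$. With $q_1$ the second state, put

$$m=q_0^1,\qquad y=q_1^2.$$

Each counter of $M$ has two *registers*. Each register supplies responses $a_i,b_i,b_i'$ for $i=1,2,3$. We also write $(a_0,b_0)=(q_0^3,q_0^2)$ for the first register of each counter, and $(a_0,b_0)=(q_1^5,q_1^4)$ for the second.

- The left responses are $u,\bar z$, the $L_i$ with $i$ odd, all $a_1,a_2,a_3$, and the *timers* introduced below.
- The right responses are $1,2,e,v,z,z'$, the $L_i$ with $i$ even, and all $b_i,b_i'$.

The state responses, the register responses, and $1,2,e$ are called *ordinary*. Put $L_0=\{e\}$. The responses $z,z',\bar z$ will never be reinforced, and we take

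$$\rho=\frac{p_1(z')}{p_1(z)+p_1(z')}.\tag{3.5}$$

**The controller.** Each state $q$ has an output $o(q)\in\{1,2\}$ and an instruction of one of two kinds.

A *copy* names a register, one of the transfers $0\to1$, $1\to2$, $2\to3$, $3\to1$, and the next state. To *raise* a register is to copy $3\to1$, $1\to2$, $2\to3$ in succession.

A *read* names a set $X$ of right responses and gives, for each $l\in X$, a law for the next state. We shall see that it selects $l$ in proportion to $W_l$. The set $\{z\}$ is used for idling and, with a random next state, for the coins $\xi$ and $1/2$. The set $\{z,z'\}$, with heads for $z'$, is used for the coin $\rho$. The set $\{e,1,2\}$, with heads for $e$, is used for the coin $\theta$. A read of $\{b_3,b_3'\}$ is a *probe* of a register, and it *succeeds* if $b_3$ is selected.

The controller begins with a fixed chain of *opening* states, to which it never returns. The state $q_0$ idles. The following states copy $0\to1$, $1\to2$, $2\to3$ in each register. The last one reads the set of all $q^2$ with $q$ not an opening state.

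The remaining states are *working* states. They run $M$ from its beginning and record its current verdict. Their output stays fixed: it is 1 if the state selected by the last opening read had verdict 1, and 2 otherwise. Each move of $M$ is carried out in three parts.

1. Raise every register.
2. Take the counter which the move concerns (any fixed counter if there is none). Probe its two registers in pairs until exactly one probe of a pair succeeds. Declare the counter zero if the successful register is the first.
3. Perform the move. To increase a counter, raise its first register. To decrease it, raise its second.

**The links.** The notation $\{i,j\}\Rightarrow k$ stands for a new timer $s$ and two links $\{i,j\}\to s$ and $\{s,z\}\to k$. We call $\{i,j\}$ the *parent* of $s$. The notation $\Rightarrow_b$ means the same with $b$ in place of $z$. The next state after $q$ is denoted by $\tilde q$.

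**(S1)** For $1\le i\le8$, $i\ne3$, and $j\in L_{i-1}$, put $\{q^i,j\}\Rightarrow q^{i+1}$. Put also $\{q^9,j\}\Rightarrow o(q)$ for $j\in L_8$, and $\{e,q^9\}\Rightarrow q^1$. There are two exceptions. The response $m$ is linked to $v$ instead of $e$, with intensity $1/2$. For a working state $q$, the timer $s$ of $\{q^1,e\}$ has instead the links $\{s,y\}\to q^2$ and $\{s,z\}\to u$. A firing of the last link is a *time-out*.

**(S2)** If $q$ reads $X$, each pair $\{q^3,j\}$ with $j\in L_2$ is a link whose target is a new timer $s$. The partners of $s$ are the members of $X$. The target of $\{s,l\}$ is $\tilde q^4$, with $\tilde q$ drawn as the instruction prescribes.

**(S3)** If $q$ copies $h\to i$, then for $j\in L_2$ put

$$\{q^3,j\}\Rightarrow b_i,\qquad\{b_i,a_h\}\Rightarrow_{b_h}b_i',\qquad\{b_i',a_h\}\Rightarrow_{b_h}a_i,\qquad\{a_i,q^2\}\Rightarrow\tilde q^4.$$

States naming the same transfer in the same register share the two middle links.

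**(S4)** For $o=1,2$, put $\{o,j\}\to o$ for $j\in L_7$, and $\{o,j\}\to e$ for $j\in L_5$.

**(S5)** Put $\{u,l\}\to v$ for every right $l$, and $\{\bar z,v\}\to m$.

**(S6)** Link each ordinary response to whichever of $z,\bar z$ lies on the other side, with target $u$.

This defines a double contingent schedule $\pi^\xi$ whose entries belong to $\{0,\frac12,1,\xi,1-\xi\}$. It does not depend on $\theta$ or $p_1$, and it contains the configuration (2.5).

## 4. The Course of the Process.

**Lemma 4.1.** *Almost surely $u$ is reinforced infinitely often, and there are arbitrarily late regular starts.*

*Proof.* Let $I$ be the set of responses reinforced infinitely often, and $F$ the set of links fired infinitely often. By Lévy's conditional Borel–Cantelli lemma, a link lies in $F$ exactly when the sum of its conditional firing probabilities diverges. We argue almost surely on the event $u\notin I$, using two facts.

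(i) Each link in $F$ has an end in $I$. Otherwise its rate is bounded, and (2.2) applies.

(ii) If $\{i,j\}\in F$ and $i$ has a link to $z$ or $\bar z$ with target $u$, then $j\in I$. Otherwise the rate of the latter link stays above a fixed multiple of the rate of $\{i,j\}$, and $u\in I$.

We first show $v\notin I$. By (i) and (ii), the only link with target $v$ which can lie in $F$ is $\{u,v\}$. Suppose it does. Since $W_u$ is bounded, $\{\bar z,v\}\in F$, so $m\in I$. Take a late step $t_1$ which reinforces $m$, and let $t+1$ be the next step which reinforces $v$. By Lemma 2.1, after step $t$,

$$W_uW_v\ge t^{-2}R_t\ge t^{-2}\max(c\beta^t,\ W_mW_v/2).$$

Thus $\tau_v\ge t-O(\log t)$ and $\tau_m=O(\log t)$. This is impossible, because $\tau_v\le t_1\le\tau_m+C$. Hence $v\notin I$, and then $m\notin I$ by (i).

If a link of a timer lies in $F$, the timer lies in $I$, by (i) or (ii). Its parent is then in $F$. That parent is not $\{m,v\}$, so both its ends are ordinary, and both lie in $I$ by (ii).

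Following (S1)–(S3) along the opening chain, we conclude successively that no response of an opening state lies in $I$. In particular $y\notin I$. By (ii), applied to the timers with a time-out, no $q^2$ lies in $I$. The same reasoning now excludes $L_3,\dots,L_9,L_1$ in turn, and then the $b_i$, the $b_i'$ and the $a_i$. By (ii) the links (S4) are not in $F$, which excludes $1,2,e$. Finally (i) excludes the timers. So $I$ is empty, which is absurd.

Thus $u\in I$ almost surely. By Lemma 2.4(a), the conditional probability of a regular start after any given step is at least $c$ infinitely often. Lévy's zero-one law completes the proof. Q.E.D.

After a regular start, a *cycle* runs from the reinforcement of one member of $L_1$ to that of the next. Its *base* $T$ is the step at which the preceding display ended, or the regular start itself if the cycle begins with $m$. A *round* runs from one regular start to the next. A *fault* is any of the exceptional events listed in the next two proofs. Exact probabilities in the following lemma refer to the restricted chain.

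**Lemma 4.2.** *Suppose no fault has occurred since a sufficiently late regular start. Let a cycle with base $T$ begin with $q^1$, and let $T'$ be the next base. If $q$ copies $h\to i$, put $d=\tau_{a_h}-\tau_{b_h}$. Except with conditional probability $C\beta^{-\sqrt T}$, increased by $C\beta^{-\sqrt d}$ for a copy, one of the following occurs.*

(a) *There is a time-out, followed by a regular start at $T'$ with $\log T'\asymp T$. The probability of a time-out is $\gamma=W_z/(W_z+W_y)$ for a working state, and 0 otherwise.*

(b) *The instruction of $q$ is carried out. A display of $o(\tilde q)$, of geometric length, begins before step $116T$ and ends at $T'$, where*

$$\log_\beta T'=(\kappa+o(1))T,\qquad\kappa\in\{11,13,17\}.\tag{4.1}$$

*The next cycle begins with $\tilde q^1$. A read selects $l\in X$ in proportion to $W_l$. A copy produces*

$$\tau_{b_i'}-\tau_{b_i}=d+O(\sqrt d),\qquad\tau_{a_i}-\tau_{b_i}=2d+O(\sqrt d).\tag{4.2}$$

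*Proof.* We use induction on the cycles. Call a date *old* if it is $O(\log T)$. By (4.1), or by the definition of a regular start, every date is old when the cycle begins, with these exceptions: $q^1$, one timer whose only partner is $z$, and either $v$, or $e$ and the response just displayed. The response $q^1$ has date $T+o(T)$ and floor $o(T)$.

Apply Lemma 2.2 successively, with $\Delta=\sqrt T$ unless stated otherwise. In the absence of a time-out this gives the table below. Dates are in units of $T$, with errors $o(1)$. The last column is the partner $j$ used in the pause which follows.

| reinforced | date | partner used |
|---|---|---|
| $q^1$ | $1$ | $e$, or $v$ if $q=q_0$ |
| $q^2$ | $2$ | $q^1$ |
| $q^3$ | $3$ | $q^2$ |
| $b_i$, then $b_i'$ (copy only) | $5$ | $a_h$ |
| $a_i$ (copy only) | $5$ | $q^2$ |
| $\tilde q^4$ | $k$ | $q^3$ |
| $\tilde q^5$ | $k+3$ | $\tilde q^4$ |
| $\tilde q^6$ | $2k+3$ | $\tilde q^5$ |
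| $\tilde q^7$ | $3k+6$ | $\tilde q^6$ |
| $\tilde q^8$ | $5k+9$ | $\tilde q^7$ |
| $\tilde q^9$ | $8k+15$ | $\tilde q^8$ |
| $o(\tilde q)$ | $13k+24$ | |

Here $k=4$ for a read of $\{e,1,2\}$, $k=5$ for any other read, and $k=7$ for a copy. Indeed, the timer which reads $\{e,1,2\}$ has $\lambda=T+O(1)$, and every other timer used has only old partners.

We check the hypotheses, first outside the row of $b_i,b_i'$. The floor is $o(T)$, except after a read of $\{e,1,2\}$. There it is $T+o(T)$, while the next partner has date $3T+o(T)$. By (S1)–(S6), the unused partners are old, with two exceptions: the outputs are partners of $L_5$ and $L_7$, and $e$ is a partner of $L_9$. These have dates at most $T$. So we may take $G=T/2$, and $P\le CT$.

For a copy, use $\Delta=\sqrt d$ in the three pauses which end at $b_i$, $b_i'$ and $a_i$. The partners of $b_i$ and $b_i'$, other than $a_h$, are among the following:

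- $u$ and $\bar z$;
- the timers of the transfer out of $i$;
- the probing timers, if $i=3$;
- the other one of $a_0,a_3$, if $i=1$.

None of these has been reinforced since $b_h$ was. This is because the transfers in a round occur in the order $0\to1\to2\to3\to1\to\cdots$, with no probe during a raise. The floors at $b_i$ and $b_i'$ are at most $\sqrt d$ and $\tau_{b_h}+\sqrt d$. Hence both of the following pauses have $P=d$ and admit $G=d/2$. This proves (4.2). Since $a_h$ is old, these pauses take $o(T)$ steps.

The first cycle of the round, with base $T_0$ say, has $k=5$. So $\tau_{a_0}-\tau_{b_0}$ is $(1+o(1))T_0$ for first registers and $(3+o(1))T_0$ for second ones. By (4.2), every later $d$ is at least $T_0/2$.

Now apply Lemma 2.3 to $o(\tilde q)$, with $j=\tilde q^7$ and $j'=\tilde q^5$. Its other partners have dates at most $4T+o(T)$, so we may take $G=T$. Except with probability $C\beta^{-\sqrt T}$, the length of the display is within a factor $\beta^{\sqrt T}$ of its mean. This gives (4.1) with $\kappa=2k+3$. Then $e$ is reinforced with floor $\tau_{\tilde q^7}$, and its partners other than $\tilde q^9$ have dates at most $4T+o(T)$. A last pause, with $G=T$ and length $O(T)$, reinforces $\tilde q^1$. This restores the induction hypothesis.

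A time-out reinforces $u$ in place of $q^2$, at a step $t=2T+o(T)$, with floor $o(T)$. The date of $m$ is old and that of $e$ is $T+O(1)$. Lemma 2.4(b) now gives (a). Q.E.D.

**Lemma 4.3.** *Let a round begin with a regular start at a large step $T$. It can be coupled with a run of $M$, independent of the past, so that except with conditional probability $O(1/T)$ it has no fault, ends with a regular start, and has the following properties.*

(a) *Its time-out probability $\gamma$ satisfies $\log\log(1/\gamma)\asymp T$, and it has between $\gamma^{-1/2}$ and $\gamma^{-2}$ cycles.*

(b) *Its final verdict is $V_k$ for some $k=\log^*T+O(1)$.*

(c) *If the preceding round had no fault, the working cycles display 1 or 2 according as the final verdict of that round was 1 or 0.*

Here the final verdict is that of the last state $q$ for which $q^2$ is reinforced.

*Proof.* The date of $y$ is $(2+o(1))T'$, where $T'$ is the second base and $\log T'\asymp T$. It does not change again in the round. The number of working cycles is geometric with parameter $\gamma$ in the restricted chain, which gives (a) with error $O(\gamma^{1/2})$.

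In each register the numbers $d$ grow geometrically from at least $T/2$. The bases grow faster still. So the error probabilities in Lemma 4.2 sum to $O(1/T)$. The relative errors in (4.2) are also summable. After $i$ raises, the *gap* $g=\tau_{b_3'}-\tau_{b_3}$ is therefore

$$(4+o(1))8^iT\qquad\text{or}\qquad(12+o(1))8^iT$$

for a first or a second register respectively, uniformly in $i$.

A counter equals the number of raises of its first register minus that of its second. If it is zero, the second gap is about three times the first. Otherwise the first is at least $8/3+o(1)$ times the second. A probe succeeds with probability $1/(1+\beta^g)$. For gaps $g<g'$, the comparison therefore errs with probability at most $\beta^{g-g'}$, and its length is geometric with mean $\asymp\beta^g$.

During move $N$ every gap lies between $8^NT$ and $C64^NT$. Except with probability $C\beta^{-8^NT/2}$, this move is correct and requires between $\beta^{8^NT/2}$ and $\beta^{C64^NT}$ cycles. Comparing with (a), we see that the number of moves completed is $\asymp T$.

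The coins $\rho,\xi,1/2$ have exactly the required conditional laws in the restricted chain. After a display of $N$ steps, (2.1) gives

$$\frac{W_e}{W_e+W_1+W_2}=\theta+O(\beta^{-N}).$$

These discrepancies sum to $O(1/T)$. We may thus couple all the tosses with those of a run of $M$, continuing that run independently after the time-out. Now (3.4) gives (b).

For (c), the last $q^2$ of the preceding round has a date at least twice that of every other response in the set read. Its base is at least $c\log T$, and by (4.1) and Lemma 2.4 its date is at least $c\log\log T$. So the last opening read selects it with probability tending to one as $T\to\infty$. The failure of this particular read is not counted as a fault, and **(c) is asserted only with conditional probability $1-o(1)$**, rather than $1-O(1/T)$. This is all that is needed below. Q.E.D.

## 5. Asymptotic Theorems for the Double Contingent Model.

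**Theorem 5.1.** *For every sequence of continuous functions $h_j:[0,1]^2\to[0,1]$ there is a number $\xi$ with the following property. Under the schedule $\pi^\xi$, for every $\theta\in(0,1)$ and every positive $p_1$, with $\rho$ as in (3.5),*

(i) *the distance from $p_n$ to $\{\delta_1,\delta_2\}$ tends to zero in probability;*

(ii) *the lower and upper limits of $P(A_n=1)$ are those of $h_j(\theta,\rho)$.*

*If the $h_j$ can be effectively and uniformly approximated by rational polynomials, a rational $\xi$ can be computed from a program which does so.*

*Proof.* Choose tests $D_j$ within $1/j$ of $h_j$, and choose $\xi$ as in Section 3. This also proves the last assertion.

Fix $\varepsilon>0$. By Lemmas 4.1 and 4.3 we may stop at a regular start so late that the event $\Omega$ of no subsequent fault has conditional probability at least $1-\varepsilon$. We condition on the past up to this start, and remove the conditioning at the end by dominated convergence.

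Number the cycles so that the first, with base $T$, has index $\log^*T$. Let $T_j$ be the base of cycle $j$. Let $j_g$ be the first index of round $g$, and $\gamma_g$ its time-out probability.

On $\Omega$ we have $cT_j\le\log_2T_{j+1}\le CT_j$. Hence $2CT_{j+1}\le2^{2CT_j}$ and $cT_{j+1}/2\ge2^{cT_j/2}$. Together with Lemma 4.3(a), these inequalities give

$$\log^*T_j=j+O(1),\qquad\log^*j_{g+1}=j_g+O(1).\tag{5.1}$$

Also $j_{g+1}\le\gamma_g^{-3}$. A round can therefore begin at a large index $j$ only through a time-out of probability at most $j^{-1/3}$, so

$$P(\Omega,\ \text{a round begins at }j)\le j^{-1/3}.\tag{5.2}$$

Put $J_0=n$ and $J_{i+1}=\log^*J_i$. Let $g$ be the first round with $j_g>J_3$. Its beginning is a stopping time. By (5.2) we may assume, at a cost $o(1)$ in probability, that no round begins within a large fixed distance of $J_1$, $J_2$ or $J_3$. Then (5.1) turns $j_{g-1}<J_3<j_g$ into

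$$j_g<J_2<j_{g+1}<J_1<j_{g+2}.\tag{5.3}$$

Thus the cycles with index $J_1+O(1)$ are working cycles of round $g+1$. They all end in displays, which with probability $1-o(1)$ show the final verdict of round $g$.

We next show that trial $n$ falls well inside one of these displays. Put $\ell=\log_\beta n$, and choose $j$ with $T_{j-1}<2\ell\le T_j$. By (5.1), $j=J_1+O(1)$.

Suppose $T_{j-1}>\ell/300$. Then (4.1) implies

$$T_{j-2}=(1+o(1))\kappa^{-1}\log_\beta\ell$$

for one of three values of $\kappa$. But $T_{j-2}$ ends a display which began at a step $o(T_{j-2})$. A geometric variable, whatever its mean, lies in $[w,(1+\eta)w]$ with probability $O(\eta+1/w)$. Only boundedly many indices are possible, so this case has probability $o(1)$. We may assume $T_{j-1}\le\ell/300$.

The display ending at $T_j$ then begins before step $0.39\,\ell$. By (2.2) and (2.3), at least $\ell/2$ steps precede trial $n$ when $n$ is large. On the other hand, just before step $T_j$ the total rate is at most $\beta^{T_j+O(\log T_j)}$. By (2.3), that step alone requires at least $\beta^{T_j-O(\log T_j)}>n$ trials. So trial $n$ falls in this display, after at least $\ell/10$ consecutive reinforcements of the output. Hence $p_n$ is within $O(\beta^{-\ell/10})$ of the corresponding unit vector. Since $\varepsilon$ is arbitrary, (i) follows.

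It remains to find the law of the verdict. Condition on the past at the beginning of round $g$. By Lemma 4.3(b), (5.1) and (3.3), its final verdict equals $V_{j_g}$ with probability $1-o(1)$. By (5.3), the interval $[\sqrt{j_g},j_g]$ lies in $[J_4,J_2]$. Therefore (3.2) gives, after letting $\varepsilon\to0$,

$$\min_{2\le i\le4}f_{\iota(n)-i}-o(1)\ \le\ P(A_n=1)\ \le\ \max_{2\le i\le4}f_{\iota(n)-i}+o(1).\tag{5.4}$$

By (3.1), the sequence $f_l$ runs through the numbers $D_j(\theta,\rho)$ in order, repeating each at least three times. Since $\iota(n)$ takes every large value, (ii) follows. Q.E.D.

By (i), the model $\pi^\xi$ is ergodic exactly when $P(A_n=1)$ has a limit $f$ independent of $p_1$. The limiting distribution then puts mass $f$ at $\delta_1$ and mass $1-f$ at $\delta_2$.

Recall that a function is of *Baire class one* if it is a pointwise limit of continuous functions.

**Theorem 5.2.** *Let $f:(0,1)\to[0,1]$. There is a double contingent schedule whose Estes model is ergodic for every $\theta\in(0,1)$, with $\lim P(A_n=1)=f(\theta)$, if and only if $f$ is of Baire class one. The schedule may be taken to be some $\pi^\xi$.*

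*Proof.* For any schedule and fixed $p_1$, $P(A_n=1)$ is a polynomial in $\theta$. This proves necessity. Conversely, let continuous functions $h_j$ tend to $f$. Truncate their values to $[0,1]$, and make $h_j$ constant on $[0,1/j]$ and on $[1-1/j,1]$. Then apply Theorem 5.1 to these functions of $\theta$ alone. Q.E.D.

A subset of $(0,1)$ is *coanalytic* if its complement is the projection of a Borel set. Equivalently, its complement is the projection of a $G_\delta$ subset of $(0,1)^2$ [11, §14]. Every Borel set is coanalytic, but not conversely.

**Theorem 5.3.** *A set $S\subset(0,1)$ is the set of learning rates at which the Estes model with some fixed double contingent schedule is ergodic if and only if $S$ is coanalytic. The schedule may be taken to be some $\pi^\xi$.*

*Proof.* Consider the triples $(\theta,p,p')$ for which each mixed moment of $p_n$ converges to the same limit from the initial vectors $p$ and $p'$. They form a Borel set. Ergodicity requires this for all positive $p,p'$, so it is a coanalytic condition.

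Conversely, let the complement of $S$ be the projection of $\bigcap U_j$, where the $U_j\subset(0,1)^2$ are open and decreasing. Write $U_j$ as a union of rational open rectangles $B_{jl}$, possibly empty. Set $g_{j0}=0$ and

$$g_{jl}(x)=\min\Big(1,\ 2^l\max_{l'\le l}\operatorname{dist}(x,\mathbb R^2\setminus B_{jl'})\Big).$$

Off $U_j$ these functions vanish. On $U_j$ they become positive, and then at least double with $l$ until they reach 1. So at a point of $U_j$ only finitely many of the differences $g_{jl}-g_{j,l-1}$ are nonzero, and one of them is at least $1/3$.

List all these differences, over all $j$ and $l$, as a single sequence. Off $\bigcap U_j$ it tends to zero. On $\bigcap U_j$ its lower limit is 0 and its upper limit is at least $1/3$. Apply Theorem 5.1 to it. For $\theta\in S$, every positive $p_1$ gives the limit 0. For $\theta\notin S$, some positive $p_1$ gives no limit. Q.E.D.

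For example, one schedule is ergodic exactly at the irrational learning rates. Another is ergodic at every rate, with asymptote 1 at $\theta=1/2$ and asymptote 0 at all other rates.

**Corollary 1.** *Fix a rational $\theta\in(0,1)$. The asymptotes of ergodic double contingent models with rational schedules are exactly the limits in $[0,1]$ of computable sequences of rationals. No algorithm, given such a schedule, always finds the asymptote to within $1/3$.*

*Proof.* For uniform $p_1$ the numbers $P(A_n=1)$ form a computable sequence of rationals. For the converse, use constant functions in Theorem 5.1. For the last assertion, let $h_j$ be 1 if a given program halts within $j$ moves, and 0 otherwise. Q.E.D.

**Corollary 2.** *For each rational $\theta\in(0,1)$, the set of rational double contingent schedules whose model is ergodic is $\Pi^1_1$-complete.*

*Proof.* The first paragraph of the proof of Theorem 5.3 gives a $\Pi^1_1$ definition. It is $\Pi^1_1$-complete to decide that a computable tree of finite sequences of positive integers has no infinite branch [15]. Given such a tree, let $U_j$ consist of the points $(\theta,\rho)$ with $\rho$ in the open continued-fraction interval of some node of length $j$. Then $\bigcap U_j$ is nonempty exactly when there is an infinite branch. The construction in Theorem 5.3 is effective for these sets. It produces a rational schedule which is ergodic exactly when there is no such branch. Q.E.D.

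We add a remark on the hypothesis of [12]. Under $\pi^\xi$, after every history the response $u$ has positive probability of being reinforced two trials later. By Lemma 4.1 it is reinforced infinitely often, and by (2.1) the influence of the past on $p_n$ decreases geometrically with the number of reinforcements. What is missing is a lower bound for that probability which is uniform over histories. Theorems 5.2 and 5.3 show that the loss of this uniformity removes every restriction on the asymptote, and on the set of ergodic learning rates, beyond those which follow from the definitions.
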